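# How Far is Join-Graph Propagation from Path-Consistency?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative belief propagation (IBP) infers the same zeros as arc-consistency. We ask whether its extension to clusters of $i$ variables, IJGP($i$), climbs the consistency hierarchy as $i$ grows, and we show that it does not. On every graph, a join-graph that is zero-complete for implicational networks already makes IJGP exact. If the join-graph is chosen from the scopes of the functions, then IJGP($i$) with $i=o(n)$ decides precisely the constraint languages that arc-consistency decides. Choosing it with full knowledge of the probabilities does not close the gap. A single zero of a noisy-OR network can require exact inference, and on sparse implicational networks with $n$ zeros the best join-graph finds $\Theta(\sqrt{ni})$ of them. The obstacle is that each function is used only once. If flat constraints may be repeated, clusters of three variables decide every binary language that path-consistency decides. For $m$ constraints, $O(m^2)$ copies suffice, and this is optimal for every fixed $i$.

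## 1 INTRODUCTION AND MOTIVATION

This paper determines which zeros iterative join-graph propagation can infer when we are free to choose the join-graph. We identify each run of the algorithm with exact inference on a covering network of small treewidth, and then ask which parts of the original network survive in the cover.

[Dechter and Mateescu2003] showed that the zero beliefs of IBP [Pearl1988] are the values removed by arc-consistency from the *flat* network, which records the nonzero entries of the probability tables. They extended soundness to IJGP($i$) [Dechter et al.2002], which passes messages between clusters of at most $i$ variables, and observed that larger clusters infer more zeros. They also noted that their analysis does not give completeness for implicational constraints, which are solved by path-consistency, and asked for a probabilistic counterpart of that algorithm. Later accounts [Dechter et al.2010, Mateescu et al.2010] develop the correspondence with arc-consistency on a *given* join-graph.

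IJGP(3) looks like the natural counterpart, since path-consistency also works on triples. This suggests a question that does not seem to have been asked: *how large must $i$ be before some join-graph gives IJGP($i$) the power of path-consistency?* We allow any number of clusters and iterations, and obtain the following answers.

1. On every graph, $i$ must exceed the treewidth (Theorem 4.1).
2. For join-graphs built from the structure alone, as in the usual mini-bucket construction, the hierarchy of languages decided by IJGP($i$) collapses to arc-consistency (Theorem 4.2 and Corollary 2).
3. Join-graphs tailored to the probabilities and the evidence still fall short, whether the task is to find one zero, to find many, or to detect impossible evidence (Theorems 4.3–4.5).
4. With repeated flat constraints $i=3$ is enough, and a quadratic number of copies is necessary and sufficient (Theorems 5.1 and 5.2).

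The cover is the computation tree of [Weiss2000], applied to clusters. The relation between decompositions over graphs and tree decompositions of covers is studied in graph theory by [Diestel et al.2022]; see also [Abrishami et al.2025]. We claim no novelty for that idea. The closest collapse result we know is that of [Dalmau2009], who showed that enforcing consistency on pairs of variables decides no more languages than arc-consistency. Consistency on triples does decide more, and for binary languages it decides as much as any higher level [Barto and Kozik2014, Barto2016]. Our collapse holds for clusters of any sublinear size.

Section 2 gives background, and Section 3 constructs the cover. Section 4 bounds the inference power of IJGP, Section 5 treats repeated constraints, and Section 6 concludes.

## 2 PRELIMINARIES AND BACKGROUND

**Networks.** Once the evidence is substituted into its conditional probability tables (CPTs), a belief network becomes a list of nonnegative functions of the unobserved variables, whose product is proportional to the posterior. We call such a list a *network*. Domains are finite. Every such list arises in this way: give the variables uniform priors, and represent each function, suitably scaled, by an observed child.

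The *structure* of a network consists of its variables and scopes. Its treewidth $w^*$ is that of the graph joining variables that share a scope. Its *incidence graph* joins each function to the variables in its scope. A network is *linear* if any two functions share at most one variable. It is *binary* if it is linear and all scopes have size at most two.

**Zeros.** The *flat network* replaces each function $f$ by the relation $\{t:f(t)>0\}$. A *solution* always means a solution of the flat network. One exists iff the evidence has positive probability. A *zero* is an assignment $v=a$ that occurs in no solution.

**Constraint propagation.** A family of subdomains $D_v$ is *arc-consistent* if, for every function and every $v$ in its scope, each $a\in D_v$ extends to an allowed tuple within the subdomains. Arc-consistency computes the largest such family. So does IBP with singleton labels [Dechter and Mateescu2003].

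In a binary network, an arc-consistent family is *cycle-consistent* if, for every closed walk $v_0,\dots,v_\ell=v_0$ and every $a\in D_{v_0}$, there are values $a_j\in D_{v_j}$ with $a_0=a_\ell=a$ such that consecutive values are compatible.

A binary network is *implicational* if, in each binary relation, each value of either variable is compatible with exactly one value or with all values of the other [Kirousis1993]. Path-consistency, which we take to include arc-consistency, finds all zeros of such a network.

**Languages.** A *language* $\Gamma$ is a finite set of relations over a finite domain. In a *$\Gamma$-network*, each function is strictly positive or has its flat relation in $\Gamma$. A propagation algorithm *decides* $\Gamma$ if it refutes every $\Gamma$-network that has no solution. The language has *bounded width* if $k$-consistency decides it for some $k$. We use three known results.

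- **Fact 1** [Feder and Vardi1998, Theorem 5]. For every unsatisfiable constraint network $A$ over $\Gamma$ and every $g$, there is an unsatisfiable one that maps homomorphically to $A$ and whose incidence graph has no cycle shorter than $g$.
- **Fact 2** [Maróti and McKenzie2008, Barto and Kozik2014, Barto2016]. Suppose that for every $q\ge3$ the relations of $\Gamma$ are preserved by a $q$-ary *weak near-unanimity* operation, that is, one with $w(x,\dots,x)=x$ and $w(y,x,\dots,x)=\dots=w(x,\dots,x,y)$. Then $\Gamma$ has bounded width. A binary language has bounded width iff path-consistency decides it.
- **Fact 3** [Kozik2021]. If $\Gamma$ has bounded width, every binary $\Gamma$-network with a cycle-consistent family of nonempty subdomains has a solution.

**DEFINITION 2.1 (minimal join-graph)** *A join-graph $J$ is a finite graph whose nodes, called clusters, carry sets of variables. Each arc is labeled by a subset of the variables common to its ends. Each function is placed in exactly one cluster, which contains its scope. For each variable $v$, the clusters and arcs containing $v$ form a connected graph $J_v$. The join-graph is minimal if every $J_v$ is a tree. It has i-bound $i$ if no cluster has more than $i$ variables.*

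IJGP runs on minimal join-graphs [Dechter et al.2002], also known as junction graphs [Aji and McEliece2001]. Minimality prevents information about a variable from cycling back to itself. From now on, *join-graph* means minimal join-graph. We assume $J$ is connected, adding arcs with empty labels if necessary.

If every $J_v$ is merely a forest, we can *complete* $J$ to a join-graph. For each $v$, add a cluster $\{v\}$ and join it to one cluster in each component of $J_v$ by an arc labeled $\{v\}$.

**DEFINITION 2.2 (IJGP)** *Let $\psi_c$ be the product of the functions in cluster $c$, and let $elim(c,d)$ be the variables of $c$ outside the label of the arc $(c,d)$. Messages start at the constant 1 and are updated by*

$$h_c^d=\sum_{elim(c,d)}\psi_c\prod_{b\in ne(c)-\{d\}}h_b^c .$$

*An iteration updates every message at least once, in any order. The belief of $c$ is $\psi_c\prod_{b\in ne(c)}h_b^c$, up to normalization.*

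IJGP *infers* the zero $v=a$ if, at some time, the belief of a cluster containing $v$ vanishes on all tuples with $v=a$. It *refutes* the network if a belief vanishes identically. It is *zero-complete* on a satisfiable network if it infers every zero.

## 3 UNWRAPPING A JOIN-GRAPH

Let $T$ be the universal covering tree of $J$, whose nodes are the non-backtracking walks from a fixed cluster. Since $J_v$ is a tree, the part of $T$ above $J_v$ is a disjoint union of copies of $J_v$.

**DEFINITION 3.1 (cover)** *The cover of a network along $J$ has one variable $\tilde v$ for each copy $T_{\tilde v}$ of each $J_v$. We call $\tilde v$ a lift of $v$ and give it the domain of $v$. The cluster of a node $t$ of $T$ consists of those $\tilde v$ with $t\in T_{\tilde v}$. If $t$ lies above $c$, every function placed in $c$ has a lift at $t$, namely the same table applied to the corresponding variables of $t$.*

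**Proposition 1** *The cover has the following properties.*

1. *$T$ is a tree decomposition of the cover, and each cluster of $T$ maps bijectively onto the cluster below it.*
2. *If $v$ is in the scope of $f$, each lift of $v$ is in the scope of exactly one lift of $f$.*
3. *The deck transformations of $T$ form a free group of symmetries of the cover. For any two lifts of a variable, exactly one of them takes the first to the second.*

**Proof.** Part 1 follows from the definition. For part 2, $T_{\tilde v}$ has exactly one node above the cluster holding $f$. For part 3, the deck group is the fundamental group of the graph $J$, so it is free. It acts freely and transitively on the nodes above any cluster. If that cluster contains $v$, these nodes correspond bijectively to the lifts of $v$. □

**THEOREM 3.1** *Let $\tilde v$ be any lift of $v$. IJGP infers the zero $v=a$ iff no solution of the cover has $\tilde v=a$. It refutes the network iff the cover has no solution.*

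**Proof.** Let $(t,t')$ lie above $(c,d)$. We claim that $h_c^d$ is always obtained by multiplying the lifted functions in a finite subtree on $t$'s side of the arc, and summing out that subtree's variables outside the label. Initially the subtree is empty. An update joins $t$ to the subtrees of the incoming messages. By the tree decomposition property, a variable already summed out in one of these subtrees occurs neither in $t$ nor in the others. So the claim is preserved.

The belief of $c$ is therefore the unnormalized marginal of the functions in a finite subtree $W$ containing $t$. It vanishes on $v=a$ iff these functions have no solution giving the value $a$ to the lift of $v$ at $t$. After $k$ iterations, $W$ contains all nodes within distance $k$ of $t$. Since domains are finite, compactness gives both assertions. The choice of lift is immaterial by Proposition 1(3). □

**DEFINITION 3.2** *A set of functions lifts if we can choose one lift of each of its variables so that each of the functions has a lift on the chosen variables.*

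**Corollary 1** *Suppose IJGP does not refute the network, and let $D_v$ be the values of $v$ that it never infers to be zeros. These subdomains are nonempty and arc-consistent, and they contain every solution. If a set of functions lifts and $v$ is one of its variables, each $a\in D_v$ extends to a solution of that set within the subdomains.*

**Proof.** $D_v$ is the set of values taken by any given lift of $v$ in solutions of the cover. Restricting such a solution to a lifted set of functions gives the last assertion. Every single function lifts, which gives arc-consistency. Finally, each solution of the network pulls back to a solution of the cover. □

**Proposition 2** *A set of functions that lifts has treewidth less than $i$. If a whole connected satisfiable network lifts, then the beliefs of all variables are exact after finitely many iterations.*

**Proof.** Restrict the clusters of $T$ to the chosen lifts to obtain the first assertion. For the second, Proposition 1(2) shows that the lifted network is an entire component of the cover. By symmetry, every component is such a copy. The subtree $W$ eventually contains all functions in the component of the queried variable. The other components contribute a positive constant. □

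**Example 3.1** *Take the complete graph on $a,b,c,d$. Join the clusters $abc$, $acd$, $abd$ in a cycle, with labels $ac$, $ad$ and $b$. The last label cannot be $ab$, since $J_a$ must be a tree. Place the functions on $ab$, $ad$, $bd$ in the first, second and third cluster, respectively. The triangle $abd$ unwinds into the infinite path $\dots,b_j,a_j,d_j,b_{j+1},\dots$. Give its three functions the relation $\{(1,2),(2,1),(3,3)\}$ from [Dechter and Mateescu2003, Example 4.4], and make the other functions positive. The values 1 and 2 are zeros of $a$, $b$ and $d$. None is inferred, even though these variables share a cluster.*

Our counting arguments use one more object. Let $L(\tilde v)$ be the finite graph on the other variables that share a cluster with $\tilde v$. Two of them are adjacent if some cluster contains both together with $\tilde v$.

**Proposition 3**

1. *The edges of $L(\tilde v)$ can be oriented so that all out-degrees are less than $i$.*
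2. *Suppose that $\ell\ge3$ distinct variables of the cover are arranged in a cycle, and consecutive ones share a cluster. Then this polygon has a triangulation in which every triangle is contained in a cluster. In particular, some three consecutive variables share a cluster.*

**Proof.** Root $T_{\tilde v}$. Each vertex of $L(\tilde v)$ occupies a subtree of it and so has a highest cluster. If two such subtrees meet, one contains the highest cluster of the other. Thus we can orient each edge from a variable to a member of its highest cluster, which proves part 1.

For part 2, the intersection graph of subtrees of a tree is chordal [Gavril1974]. We can therefore split the polygon along chords until only triangles remain. Three pairwise intersecting subtrees have a common node. □

## 4 THE INFERENCE POWER OF IJGP

### 4.1 JOIN-GRAPHS CHOSEN FROM THE STRUCTURE

We first fix the join-graph and let the tables vary.

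**THEOREM 4.1** *Let $J$ be a join-graph with i-bound $i$ for a binary structure with connected graph $G$. The following are equivalent, and each implies $i>w^*$.*

1. *IJGP on $J$ is zero-complete for all satisfiable Boolean implicational networks on $G$.*
2. *The whole structure lifts.*
3. *For every satisfiable network on $G$, the beliefs of all variables are exact after finitely many iterations.*

**Proof.** Proposition 2 shows that (2) implies (3) and $i>w^*$. Clearly (3) implies (1).

Assume (1) and choose a spanning tree of $G$. By Proposition 1(2), the part of the cover above it consists of disjoint copies of the tree, which we call *sheets*. Fix one sheet. For an edge $uv$ outside the tree, consider the network with equality on the tree, the constraint $\neg(u\wedge v)$ on $uv$, and constant functions elsewhere. It is satisfiable and implicational, and $u=1$ is a zero.

Assign 1 to the fixed sheet and 0 to the rest of the cover. By Theorem 3.1 this is not a solution, so some lift of $uv$ has both ends in the sheet. This holds for every edge outside the tree, and (2) follows. □

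The failure is not special to implicational constraints. Let $K(n,r)$ be the structure on $n$ variables with one function on every set of $2$ to $r$ variables, and any number of unary functions. To *place* a linear network $I$ in $K(n,r)$, map its variables injectively, put its tables on the corresponding scopes, and make all other functions strictly positive.

**THEOREM 4.2** *Let $I$ be a linear network with $m$ functions of arity at most $r$, on which arc-consistency empties no domain. Let $J$ be any join-graph for $K(n,r)$ with i-bound $i$, and place $I$ uniformly at random. With probability at least*

$$1-\frac{2m^2r^2\,i}{n},$$

*IJGP does not refute the network and infers only the zeros that arc-consistency infers on $I$.*

**Proof.** We may assume $n\ge2r^2$, since otherwise the bound is vacuous. Fix a variable $v$ and a lift $\tilde v$. For a nonunary scope $S$ containing $v$, let $\tilde S$ be its unique lift containing $\tilde v$. Call $S$ and $S'$ *linked at $v$* if an edge of $L(\tilde v)$ joins a variable of $\tilde S$ to a variable of $\tilde S'$. By symmetry, this does not depend on the choice of $\tilde v$.

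*Few pairs are linked.* Choose $S$ and $S'$ independently and uniformly among the scopes of two given sizes that contain $v$. For a vertex $\tilde u$ of $L(\tilde v)$, let $p(\tilde u)=\Pr[\tilde u\in\tilde S]$, and define $p'$ in the same way for $S'$. Then

$$p(\tilde u)\le\Pr[u\in S]\le r/n,\qquad \sum_{\tilde u}p(\tilde u)\le r,$$

and likewise for $p'$. Summing over the oriented edges of Proposition 3(1),

$$\Pr[S,S'\text{ are linked at }v]\le\sum_{\tilde u\to\tilde w}\big(p(\tilde u)p'(\tilde w)+p'(\tilde u)p(\tilde w)\big)\le\frac{2r^2i}{n}.$$

The event $S\cap S'=\{v\}$ has probability at least $1-r^2/n\ge1/2$. Conditioning on it raises the bound to at most $4r^2i/n$.

Now take two nonunary functions of $I$ that share a variable, and condition on that variable being placed at $v$. Their scopes have exactly this conditional distribution. There are fewer than $m^2/2$ such pairs. So with the stated probability, no two scopes of $I$ are linked at a shared variable.

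*Without linked pairs, $I$ unwinds completely.* Suppose that the incidence graph of the lifted functions of $I$ has a cycle $\tilde v_1,\tilde f_1,\dots,\tilde v_\ell,\tilde f_\ell$. By Proposition 1(2), consecutive functions lie above different functions of $I$. If $\ell=2$, those functions share two variables by Proposition 1(1), contradicting linearity. If $\ell\ge3$, Proposition 3(2) puts some $\tilde v_{j-1},\tilde v_j,\tilde v_{j+1}$ in one cluster. The scopes of $f_{j-1}$ and $f_j$ are then linked at $v_j$, again a contradiction.

This incidence graph is therefore a forest. Any value that survives arc-consistency on $I$ extends to a solution of the forest, by choosing supporting tuples outward from a root in each component. All other functions of the cover are positive, so Theorem 3.1 completes the proof. □

**Corollary 2 (collapse)** *Consider any rule that assigns to each structure a join-graph, with i-bound $o(n)$ on $n$-variable structures of bounded arity. Let $\Gamma$ be a language.*

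1. *IJGP with this rule decides $\Gamma$ iff arc-consistency decides $\Gamma$.*
2. *It is zero-complete on all satisfiable binary $\Gamma$-networks iff IBP is.*

**Proof.** By Corollary 1, IJGP is at least as strong as arc-consistency. Suppose that an unsatisfiable $\Gamma$-network survives arc-consistency. Fact 1 gives an unsatisfiable linear network $I$ that maps to it. Pulling back the subdomains shows that $I$ also survives. For large $n$, Theorem 4.2 gives a placement of $I$ that IJGP does not refute on the join-graph assigned to $K(n,r)$. This proves part 1.

For part 2, apply Theorem 4.2 with $r=2$ to a binary network on which IBP misses a zero. □

### 4.2 JOIN-GRAPHS CHOSEN FOR THE NETWORK

Now let the join-graph depend on the tables and the evidence. This can help. To refute a 2-coloring instance, for example, it is enough to make one odd cycle lift, which is possible with $i=3$. We show that it does not help enough.

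#### 4.2.1 Inferring one zero

Take any directed acyclic graph with a single root $x$ and a single sink $y\ne x$. Give $x$ a positive prior. Let every other node be a noisy-OR of its parents, with no leak and with inhibition probabilities strictly between 0 and 1. Observe $y=1$.

Each flat CPT says that a node can be 1 only if one of its parents is 1. These relations are closed under coordinatewise maximum, so the network is in the Max-closed class considered by [Dechter and Mateescu2003]. The assignment $x=0$ is a zero, as one sees by setting $x=0$ and running arc-consistency.

**THEOREM 4.3** *IJGP infers the zero $x=0$ iff the whole conditioned network lifts. In that case $i>w^*$ and all beliefs of variables become exact.*

**Proof.** If the network lifts, apply Proposition 2. For the converse, fix a lift $\tilde x$. Let $Z$ be the smallest set that contains $\tilde x$ and contains the unobserved child of every lifted CPT whose parents all lie in $Z$.

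Every variable has at most one lift in $Z$. This holds for the root, and follows for the others in topological order. Indeed, a lift of $v$ in $Z$ is the child of a lifted CPT containing the unique lift in $Z$ of a fixed parent of $v$. By Proposition 1(2), there is only one such lifted CPT.

Assign 0 to $Z$ and 1 to all other variables. This satisfies every lifted function, except a lift of the CPT of $y$ whose parents all lie in $Z$. If the zero is inferred, such a lift must exist. Every unobserved variable is an ancestor of $y$. Tracing back through the definition of $Z$, each has a lift in $Z$, together with a lift of its CPT inside $Z$. So the network lifts. □

#### 4.2.2 Inferring many zeros

Take Boolean variables $X_1,\dots,X_{2n}$ with constraints $X_j=X_{j+1}$, and a perfect matching of $\{1,\dots,2n\}$ into $n$ *chords*. For each chord $uv$, add a variable $Z_{uv}$ and the constraints

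$$Z_{uv}\Rightarrow X_u,\qquad Z_{uv}\Rightarrow\neg X_v .$$

This network is satisfiable and implicational, and its graph has maximum degree 3. Its zeros are the $n$ assignments $Z_{uv}=1$, and path-consistency finds all of them. Let $z(i)$ be the largest number of them inferred on any one join-graph with i-bound $i$.

**THEOREM 4.4** *For a uniformly random matching and $3\le i\le n$,*

$$E[z(i)]=\Theta(\sqrt{ni}),$$

*with absolute constants. With probability tending to 1, $z(i)=O(\sqrt{ni})$ for all these $i$ simultaneously.*

**Proof.** For a set $K$ of chords, let $G_K$ be the subnetwork consisting of the path and the constraints of the chords in $K$.

*Reduction to treewidth.* The lifts of the path are disjoint sheets. Suppose a lift of $Z_{uv}$ has its two neighbors in different sheets. Assign 1 to it and to the sheet of its $X_u$-neighbor, and 0 elsewhere. This is a solution of the cover, so the zero is missed. Hence, if all zeros of $K$ are inferred, then $G_K$ lifts and has treewidth less than $i$.

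Conversely, take a tree decomposition of $G_K$ with clusters of size at most $i$. Add a separate cluster for each remaining function, and complete the result to a join-graph. Then $G_K$ lifts, and its zeros are inferred. So $z(i)$ is the largest $|K|$ for which $G_K$ has treewidth less than $i$.

*Upper bound.* The *pattern* of $h$ chords is the matching on $\{1,\dots,2h\}$ given by the order of their ends. We will find a family of at most $(Ci)^h$ patterns, with $C$ absolute, such that whenever $|K|=2h$ and $G_K$ has treewidth less than $i$, some $h$ chords of $K$ form a pattern in the family.

Number the ends of $K$ by $1,\dots,4h$. For a set $W$ of $s$ ends, form a graph by joining consecutive members of $W$ and adding the chords with both ends in $W$. This is a minor of $G_K$. It therefore has a set of at most $i$ vertices whose removal leaves two sides, each of size at most $2s/3$, with no edge between them [Robertson and Seymour1986].

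If $s>16i$, add the separator to one side. This splits $W$ into two parts of size at most $3s/4$, cutting at most $i$ chords and $2i$ path edges. Start from all $4h$ ends, and repeat until every part has size at most $16i$.

For $j\ge0$, the sets with $16i(4/3)^j<s\le16i(4/3)^{j+1}$ are pairwise disjoint, so there are at most $\frac{h}{4i}(3/4)^j$ of them. In total there are at most $h/i$ splits, and at least $h$ chords remain uncut.

A split is determined by the path edges it cuts, for which there are at most $(3s/(2i))^{2i}$ choices. A split in the $j$th size range can thus be encoded in $O(i(j+1))$ bits. The whole recursion takes

$$\sum_{j\ge0}\frac{h}{4i}(3/4)^j\cdot O(i(j+1))=O(h)$$

bits, so only $2^{O(h)}$ final partitions can occur. Given the partition, we specify $h$ uncut chords by their left ends, in at most $2^{4h}$ ways, and their right ends, in at most $(16i)^h$ ways. This gives the required family.

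The pattern of $h$ randomly selected chords of a random matching is uniform over $(2h-1)!!\ge(h/3)^h$ possibilities. Hence

$$\Pr[z(i)\ge2h]\le\binom nh\frac{(Ci)^h}{(2h-1)!!}\le\left(\frac{9Cni}{h^2}\right)^h .$$

Taking $C\ge1$ and $h=\lceil\sqrt{18Cni}\,\rceil$ makes this at most $2^{-\sqrt n}$. Both upper bounds follow, using $z(i)\le n$ and a union bound over $i$.

*Lower bound.* Let $q=i-2$ and $b=\lceil\sqrt{nq}\,\rceil$. The path contains at least $n/b$ disjoint intervals of $b$ points. In each interval keep as many internal chords as possible, up to $q$. Add the corresponding $Z$ variables to every cluster $\{X_j,X_{j+1}\}$ within that interval. This gives a tree decomposition with clusters of size at most $i$.

The number $Y$ of chords internal to an interval has mean $\mu=\binom b2/(2n-1)$, where $b^2/(8n)\le\mu\le q/2$. Also,

$$E[Y(Y-1)]=\frac{\binom b2\binom{b-2}2}{(2n-1)(2n-3)}\le2\mu^2 .$$

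For nonnegative integers, $\min(Y,q)\ge Y-Y(Y-1)/(2q)$. Each interval therefore keeps at least $\mu/2$ chords in expectation, and $E[z(i)]\ge b/16$. □

Thus IJGP(3) finds on the order of $\sqrt n$ zeros. Finding any fixed fraction of them requires clusters of linear size.

#### 4.2.3 Refuting impossible evidence

**THEOREM 4.5** *There is a binary language $\Gamma$, decided by path-consistency, with the following property. For every $k\ge2$, some unsatisfiable $\Gamma$-network on $O(k^2)$ variables is not refuted on any join-graph with i-bound $k$.*

**Proof.** The domain is $\{1,2,3\}^4$. Take a $k\times k$ grid of variables. Color its unit squares with four colors according to the parities of their positions, so that squares of the same color are vertex-disjoint. A square of color $\gamma$ constrains coordinate $\gamma$ of its corners. Three of its sides carry equality, and the fourth carries $\{(1,2),(2,1),(3,3)\}$. This forces that coordinate to be 3. An edge in two squares carries the conjunction of its two conditions.

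Number the squares $1,\dots,M$ and add variables $A_0,\dots,A_M$. Write $\alpha_j$ and $\beta_j$ for the first two coordinates of $A_j$. Write $\xi_j$ for the constrained coordinate of one corner of square $j$. Impose

$$\beta_0=3,\qquad \xi_j=3\Rightarrow\alpha_j=3,\qquad(\beta_{j-1}=3\wedge\alpha_j=3)\Rightarrow\beta_j=3,\qquad\beta_M\ne3 .$$

The network is binary and has no solution. Let $\Gamma$ be the finite set of relations used, over all $k$.

For $q\ge3$, define a $q$-ary operation on $\{1,2,3\}$ as follows. Delete the arguments equal to 3. If none remain, return 3. Otherwise return the most frequent remaining value, breaking a tie in favor of the first. This is a weak near-unanimity operation. It commutes with exchanging 1 and 2, and it returns 3 iff all its arguments are 3. Applied coordinatewise, it therefore preserves $\Gamma$. By Fact 2, path-consistency decides $\Gamma$.

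Now fix a join-graph with i-bound $k$. Suppose that every square lifts. By symmetry it then lifts at every lift of a corner. Lift the spanning tree formed by the first row and all columns. The remaining edges close squares one at a time, so the whole grid lifts. The grid has treewidth $k$, which contradicts Proposition 2.

Hence some square $s$ does not lift. Walking once around it from a lifted corner $\tilde v$ ends at $g\tilde v$, for a deck transformation $g\ne1$. Walking $q$ times ends at $g^q\tilde v$. This differs from $\tilde v$ for all $q\ge1$, because free groups have no torsion. So the cover above $s$ is a union of infinite paths.

Satisfy these paths with the values 1 and 2 in the coordinate constrained by $s$. Set every other coordinate of the lifted grid variables to 3. On all lifts of $A_j$, set $\alpha_j=1$ if $j=s$, set $\beta_j=1$ if $j\ge s$, and set everything else to 3. This is a solution of the cover, so IJGP does not refute the network. □

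## 5 REPEATING THE FLAT CONSTRAINTS

A *copy* of a constraint is the 0/1 indicator function of its flat relation. Adding copies does not change the posterior, and it makes no difference to path-consistency. It changes the power of IJGP completely.

**THEOREM 5.1** *For every connected graph $G$ with $m\ge1$ edges, there is a join-graph with i-bound 3 that depends only on $G$ and has $O(m^2)$ clusters and $O(m^2)$ copies, on which IJGP*

1. *is zero-complete for all satisfiable implicational networks on $G$;*
2. *refutes every unsatisfiable binary network on $G$ over any language of bounded width.*

**Proof.** Create a *pair cluster* $P_{uw}=\{u,w\}$ for each unordered pair of variables. Place in it the original function on $uw$, if there is one. Then add two kinds of gadgets.

- *Caps.* For each path $u,z,w$ of $G$, add a cluster $\{u,z,w\}$ holding copies of the constraints on $uz$ and $zw$. Join it to $P_{uw}$ with the label $\{u,w\}$.
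- *Bridges.* For each four distinct vertices $u,u',w,w'$ such that $uu'$ and $ww'$ are edges, add two new clusters forming the path
$$P_{uw}\;-\;\{u,w,u'\}\;-\;\{u',w,w'\}\;-\;P_{u'w'} .$$
The labels are $\{u,w\}$, $\{u',w\}$ and $\{u',w'\}$. The new clusters hold copies of the constraints on $uu'$ and $ww'$, respectively.

No variable appears on all three arcs of a bridge. Each component of each $J_v$ is therefore a single cap or a pair cluster with pendant paths. So we can complete $J$ to a join-graph. Place unary functions in the new singleton clusters. The size bounds follow because $G$ has at most $m+1$ vertices.

*Every simple cycle of $G$ lifts, using one function on each edge.* Write an odd cycle as $z,u_1,\dots,u_q,w_q,\dots,w_1$. Start at the cap $\{u_1,z,w_1\}$, and cross the bridges from $P_{u_1w_1}$ to $P_{u_qw_q}$. The last cluster holds the remaining edge. An even cycle has one more vertex between $u_q$ and $w_q$, and we finish with the corresponding cap. In both cases we obtain a path in $J$ which, with its labels, is a tree decomposition of the cycle. Lifting this path to $T$ lifts the cycle.

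Suppose that IJGP does not refute the network, and let $D_v$ be the subdomains of Corollary 1. We show that they are cycle-consistent, by induction on the length of the closed walk. A closed walk of positive length contains a closed subwalk that is either a simple cycle or one edge traversed in both directions. Remove this subwalk and assign values to the shorter walk. Then reinsert it, using Corollary 1 to extend the value at its base point. Part 2 now follows from Fact 3.

For part 1 we use the usual forcing argument for implicational constraints [Kirousis1993]. Say that $u=b$ *forces* $w=c$ if $w$ is a neighbor of $u$ and $c$ is the only value of $D_w$ compatible with $b\in D_u$. If $u=b$ forces no value of a neighbor $w$, it is compatible with all of $D_w$.

Start from $x=a$ with $a\in D_x$, and close under forcing. No variable receives two values. Otherwise one forcing walk, followed by the reverse of the other, would violate cycle-consistency at $x=a$. Assign the unreached variables according to any solution of the network. Every constraint touching a reached variable is satisfied, either by the forced value or because all surviving values are compatible. The other constraints are satisfied by that solution. Hence $x=a$ is not a zero. □

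On a complete graph this construction uses $O(n^4)$ copies, although there are only $O(n^3)$ triples of variables. The extra factor is necessary.

**THEOREM 5.2** *Consider the complete graph on $n\ge5$ variables, with $M$ binary functions in all, counting originals and copies. Suppose that IJGP, on a fixed join-graph with i-bound $i$, is zero-complete for all satisfiable Boolean implicational networks on this graph. Then*

$$M\ge\frac{(n-1)(n-2)(n-3)(n-4)}{180\,i^3}.$$

**Proof.** We first show that every 5-cycle lifts, for some choice of one function on each edge. Give the cycle $v_1,\dots,v_5$ the constraints $v_j\Rightarrow v_{j+1}$ for $j\le4$, and $\neg(v_5\wedge v_1)$. Make the functions on all other scopes constant. Then $v_1=1$ is a zero.

In the cover, assign 1 to a lift $\tilde v_1$ and to all variables reached from it along lifts of the four implications. Assign 0 elsewhere. By Theorem 3.1, some constraint is violated. No other lift of $v_1$ has value 1, so this constraint joins $\tilde v_1$ to a reached lift of $v_5$. It closes a lifted 5-cycle.

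Next, fix one lift $\tilde v$ of each variable. Call two variables of the cover *neighbors* if they form the scope of a lifted function. An *ear* is an ordered triple $(\tilde u,\tilde z,\tilde w)$ of distinct variables in a common cluster, in which $\tilde z$ is a neighbor of both other variables.

By Proposition 1(2), the fixed lifts have at most $2M$ neighbors in total. By Proposition 3(1), at most $4iM$ ears have a fixed lift in the middle position. The same number have a fixed lift in the last position, since by Proposition 1(3) both numbers count the orbits of ears under deck transformations.

Call a vertex $\tilde u$ of $L(\tilde v)$ *active* if it is a neighbor of $\tilde v$ or belongs to an ear $(\tilde u,\tilde z,\tilde v)$. Over all fixed lifts there are at most $2M+4iM\le6iM$ active vertices.

Now triangulate a lifted 5-cycle as in Proposition 3(2). Every triangulation of a pentagon is a fan. After a deck transformation, its apex is a fixed lift $\tilde v$. The other four variables form a path of active vertices in $L(\tilde v)$.

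Use the orientation of Proposition 3(1). The two inner vertices of this path are adjacent, so they are not both sinks within the path. Hence the first three vertices, read from one of the two ends, are oriented as $\to\to$, $\leftarrow\leftarrow$ or $\leftarrow\to$. Each such triple is specified by its type, an active starting vertex and two outgoing edges. So there are at most $3\cdot6iM\cdot i^2$ choices for the apex and the triple together.

The original 5-cycle is then determined by its fifth vertex, for which there are at most $n$ choices. The complete graph has $n(n-1)(n-2)(n-3)(n-4)/10$ cycles of length five, and this number is therefore at most $18i^3Mn$. □

## 6 CONCLUSIONS

The correspondence between IBP and arc-consistency does not continue to IJGP($i$) and $i$-consistency. Path-consistency reuses each constraint in many derivations. IJGP holds each function once and keeps each variable on a tree, so all its conclusions must hold in a single cover of small treewidth. For implicational networks this leaves no middle ground: a join-graph that is zero-complete for the class already gives exact inference.

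Repeating the flat constraints removes the obstacle with clusters of size three, at an optimal quadratic cost. As far as zeros are concerned, this supplies the counterpart of path-consistency that implicational networks call for. We make no claim about the accuracy of the nonzero beliefs in that construction, where repeated constraints may overcount information. Our lower bounds concern minimal join-graphs, and do not apply to the more general region graphs of [Yedidia et al.2001].
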